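# NEWTON–COTES MONTE CARLO INTEGRATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integral of a mean-square continuous random process is approximated by the composite Newton–Cotes rule of order $k$ whose nodes are $n$ ordered uniform random points and the two endpoints. For every $k\ge1$ we find a necessary and sufficient condition for the mean-square error to be $O(n^{-2k-2})$. We compute the asymptotic constant when the $k$th derivative has a mean quadratic variation and is continuous at the endpoints. This proves, for these rules, a conjecture of Masry and Cambanis, who treated $k=1$ under differentiability conditions on the covariance. For $k=1$ and a derivative continuous at the endpoints, the constant exists only if the mean quadratic variation does. The bounds $O(n^{-2k-1-2H})$, $0<H\le1$, are also characterized, and only polynomials of degree at most $k$ have error $o(n^{-2k-3})$.

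**Key words.** Monte Carlo integration, random processes, Newton–Cotes rules, order statistics, mean quadratic variation, saturation

**AMS subject classifications.** 65D30, 65C05, 60G12, 41A27

## 1. Introduction, results, and discussion

Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. The average of the values $f(U_i)$ of a nonconstant square integrable function estimates

$$I(f)=\int_0^1f(t)\,dt \tag{1.1}$$

with mean-square error of order $n^{-1}$, however smooth $f$ may be. Yakowitz, Krimmel, and Szidarovszky [13] applied the trapezoidal rule to the ordered sample and obtained the bound $O(n^{-4})$ for $f\in C^2$.

Masry and Cambanis [10, Thm. 2] found the asymptotic constant and allowed integrands $fX$, with $X$ a random process. They assumed that $f\in C^2$ and that the covariance of $X$ has continuous derivatives of order two on the unit square and of order three off the diagonal. They conjectured that rules of order $k$ have the rate $n^{-2(k+1)}$ when $f\in C^{k+1}$ and $X$ has, "essentially," a mean-square continuous $k$th derivative.

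Here we treat the Newton–Cotes rules of all orders and determine exactly which mean-square continuous integrands have error $O(n^{-2(k+1)})$.

Fix $k\ge1$ and let $N=n+1=km$, with $m$ an integer. For other $n$, discard the last few $U_i$ (at most $k-1$ of them). Let $0=t_0<t_1<\dots<t_N=1$ be the ordered sample together with the endpoints. On each *block* $J_j=[t_{(j-1)k},t_{jk}]$, let $P_jY$ be the polynomial of degree at most $k$ that interpolates $Y$ at the $k+1$ nodes of the block. The rule and its mean-square error are

$$I_N(Y)=\sum_{j=1}^m\int_{J_j}P_jY(t)\,dt,\qquad M_N=E[I(Y)-I_N(Y)]^2\le\infty. \tag{1.2}$$

Thus $k=1$ gives the trapezoidal rule and $k=2$ gives Simpson's rule.

Throughout, $Y$ is a real, mean-square continuous second-order process, independent of the sample. It need not be centered, so nonrandom functions are included, as are products $fX$. We regard $Y$ as a curve in the Hilbert space $\mathcal H$ spanned by its values, with $\|\xi\|^2=E\xi^2$. Continuity, derivatives, and integrals are taken in $\mathcal H$.

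We say that $Y$ *has $k$th derivative* $Z$ if $Z\in L^2([0,1];\mathcal H)$ and $Y$ differs from the $k$-fold integral of $Z$ by a polynomial of degree less than $k$. In that case put

$$D(h)=\int_0^{1-h}\|Z(t+h)-Z(t)\|^2dt,\qquad \Delta_N=N\int_{1-1/N}^1Z-N\int_0^{1/N}Z. \tag{1.3}$$

When $D(h)/h$ has a finite limit as $h\downarrow0$, we call the limit the *mean quadratic variation* of $Z$. For a version of $Z$ defined at every point, put

$$\Delta=Z(1)-Z(0),\qquad \eta(h)=\sup_{0\le t\le h}\{\|Z(t)-Z(0)\|+\|Z(1-t)-Z(1)\|\}. \tag{1.4}$$

The constants in our results come from a stationary model. For nodes $\theta=(0=\theta_0<\dots<\theta_k=1)$, let $\mathcal E_\theta(y)$ be the integral over $[0,1]$ of $y$ minus its interpolating polynomial. The Peano kernel and its integral are

$$\kappa_\theta(u)=\mathcal E_\theta\Big(\frac{(\cdot-u)_+^k}{k!}\Big),\qquad \alpha_\theta=\int_0^1\kappa_\theta=\frac1{(k+1)!}\int_0^1\prod_{i=0}^k(u-\theta_i)\,du. \tag{1.5}$$

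Let $\Theta$ have as interior nodes $k-1$ ordered uniform points. Let $L$ be independent of $\Theta$, with density $L^{k-1}e^{-L}/(k-1)!$. Divide the real line by a stationary renewal process with lengths distributed as $L$, and attach an independent copy of $\Theta$ to each interval $[x,x+L]$. On that interval set $K(t)=L^{k+1}\kappa_\Theta((t-x)/L)$. For $0<H\le1$, define

$$a_k=EK(0),\qquad g(u)=E\,K'(0)K'(u),\qquad b_k(H)=-\int_0^\infty u^{2H}g(u)\,du, \tag{1.6}$$

and write $b_k=b_k(\frac12)$. We show below that $g$ decays exponentially, that $b_k(H)>0$, and that

$$a_k=0\quad(k\text{ even}),\qquad a_k=-\frac1{2^kk(k+2)}\binom{2k+1}{k}\quad(k\text{ odd}), \tag{1.7a}$$

$$b_k=\frac{(3k+2)!}{k!}\,E\int_0^1\kappa_\Theta^2-a_k^2,\qquad b_k(1)=\frac1kE\big(L^{k+2}\alpha_\Theta-a_kL\big)^2. \tag{1.7b}$$

In particular,

$$a_1=-\tfrac12,\quad b_1=\tfrac34,\quad b_1(H)=\tfrac14H(2H+5)\Gamma(2H+1),\quad b_2=\tfrac{86}{45},\quad b_2(1)=\tfrac{35}3. \tag{1.8}$$

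Our first result is an expansion of $M_N$ that holds uniformly over all processes with a $k$th derivative. For $1\le i\le N-1$ let $B_i=[(i-1)/N,(i+1)/N]$, and for $\varepsilon>0$ put

$$o_i^2=N^2\iint_{B_i\times B_i}\|Z(t)-Z(s)\|^2dt\,ds,\qquad \Omega_N=\sum_io_i^2,\qquad \beta_N=\sum_ie^{-\varepsilon\min(i,N-i)}o_i. \tag{1.9}$$

The quantity $\beta_N$ measures the oscillation of $Z$ near the endpoints.

**THEOREM 1.** *There are $C,\varepsilon>0$, depending only on $k$, with the following property. If $Y$ has $k$th derivative $Z$ and $N\ge3$, then*

$$N^{2k+2}M_N=a_k^2\|\Delta_N\|^2+W_N+\mathcal R_N,\qquad W_N=-N^2\int_0^1g(Nh)D(h)\,dh, \tag{1.10}$$

*where*

$$|\mathcal R_N|\le C\Big\{\frac{a_k^2\|\Delta_N\|^2+\Omega_N}{N}+|a_k|\,\|\Delta_N\|\,\beta_N+\beta_N^2\Big\}.$$

The next theorem is our main result. Its first part assumes no differentiability in advance.

**THEOREM 2.** *Let $k\ge1$ and let $Y$ be mean-square continuous.*

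(i) *$M_N=O(N^{-2k-2})$ if and only if $Y$ has a $k$th derivative, $D(h)=O(h)$, and $a_k\|\Delta_N\|$ is bounded.*

(ii) *If $Y$ has a $k$th derivative $Z$ that is continuous at $0$ and $1$ and has mean quadratic variation $q$, then*

$$\lim_{N\to\infty}N^{2k+2}M_N=a_k^2\,E[Z(1)-Z(0)]^2+b_k\,q. \tag{1.11}$$

(iii) *Let $k=1$, and let $Y$ have a derivative $Z$ that is continuous at $0$ and $1$. Then $N^4M_N$ has a finite limit if and only if $Z$ has a mean quadratic variation.*

We do not prove the analogue of (iii) for $k\ge2$. Part (ii) gives the conjecture of [10] for the rules (1.2), together with the constant.

**COROLLARY 1.** *Let $Y=fX$, where $f\in C^{k+1}[0,1]$ and $X$ has a mean-square continuous $k$th derivative. Suppose that $h^{-1}E[X^{(k)}(t+h)-X^{(k)}(t)]^2$ is bounded and, for almost every $t$, tends to $v(t)$ as $h\downarrow0$. Then*

$$\lim_{N\to\infty}N^{2k+2}M_N=a_k^2\,E[(fX)^{(k)}(1)-(fX)^{(k)}(0)]^2+b_k\int_0^1vf^2. \tag{1.12}$$

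In the setting of [10], $k=1$ and the third derivatives of the covariance $R$ have one-sided values on the diagonal. There $v(t)=(R^{2,1}-R^{1,2})(t-,t)$, and an integration by parts identifies the constant (1.8a) of that paper with

$$\tfrac14E[(fX)'(1)-(fX)'(0)]^2+\tfrac34\int_0^1vf^2.$$

Parts (i) and (ii) of Theorem 2 are the case $H=\frac12$ of the following result.

**THEOREM 3.** *Let $k\ge1$, $0<H\le1$, and $\rho=\max(H-\frac12,0)$, and let $Y$ be mean-square continuous.*

(i) *$M_N=O(N^{-2k-1-2H})$ if and only if $Y$ has a $k$th derivative, $D(h)=O(h^{2H})$, and $a_k\|\Delta_N\|=O(N^{1/2-H})$.*

(ii) *If $Y$ has a $k$th derivative with $D(h)/h^{2H}\to q<\infty$ and $\eta(h)=o(h^\rho)$ as $h\downarrow0$, then*

$$M_N=\frac{a_k^2\|\Delta\|^2(1+o(1))}{N^{2k+2}}+\frac{b_k(H)q+o(1)}{N^{2k+1+2H}}. \tag{1.13}$$

(iii) *If $\liminf N^{2k+3}M_N=0$, then $Y$ is a polynomial of degree at most $k$ with random coefficients, and $M_N=0$.*

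**COROLLARY 2.** *Let $Y=f$ be nonrandom, with $f^{(k)}$ absolutely continuous and $f^{(k+1)}\in L^2$. If $k$ is odd and $f^{(k)}(1)\ne f^{(k)}(0)$, then $N^{2k+2}M_N\to a_k^2[f^{(k)}(1)-f^{(k)}(0)]^2$. In all other cases,*

$$N^{2k+3}M_N\to b_k(1)\int_0^1\big(f^{(k+1)}\big)^2.$$

For smooth nonrandom functions the conjectured order is therefore always an upper bound, but it is not the exact order when $k$ is even.

For odd $k$, the first term of (1.13) can be removed without further observations. With square brackets denoting divided differences, let

$$\tilde I_N(Y)=I_N(Y)+a_kN^{-k-1}\hat\Delta,\qquad \hat\Delta=k!\{Y[t_{N-k},\dots,t_N]-Y[t_0,\dots,t_k]\}.$$

**COROLLARY 3.** *Under the assumptions of Theorem 3(ii), with $H<1$ and $Z$ continuous on $[0,1]$,*

$$N^{2k+1+2H}E[I(Y)-\tilde I_N(Y)]^2\to b_k(H)q.$$

Besides [10], two lines of earlier work are close to ours. The first concerns smooth nonrandom integrands on an ordered sample. DiCiccio and Glynn [3] obtained errors of order $n^{-2}$ with weights that depend on the sample locations. Einmahl and van Zuijlen [4] found the limit laws for $k=1$ and $k=2$. Their Gaussian limit at the scale $n^{-7/2}$ for Simpson's rule already shows the gain for even order, and Corollary 2 with $k=2$ is its mean-square counterpart.

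The second is the work of Kiderlen and Dorph-Petersen [6] and Stehr and Kiderlen [12] on Newton–Cotes rules whose nodes form a stationary point process on the line. For nonrandom, piecewise smooth integrands of compact support, and under integrability conditions on the spacings, [12] establishes unbiasedness and a power law for the variance. The use of a stationary Peano kernel comes from that work. The principle that a variance is governed by the behavior of a function such as $D$ near zero goes back to Matheron [11]. What is added here is the treatment of all orders for random integrands and a sample of fixed size on a bounded interval, together with the converse statements.

Other algorithms based on independent samples attain the optimal orders of error over Sobolev and Hölder classes [8], [9]. Those results bound the worst case over a class and do not give the asymptotic error for a given integrand. End corrections for random processes on deterministic designs were studied by Benhenni and Cambanis [1].

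*Examples.* Let $Y$ be centered and stationary with covariance $(1+|t|+t^2/3)e^{-|t|}$. By Corollary 1, the trapezoidal rule has $N^4M_N\to(1-e^{-1})/6$. For Simpson's rule on the same sample, $v=16/3$ and $N^6M_N\to1376/135$.

Next let $Z$ be standard fractional Brownian motion with index $H<\frac12$. Then $D(h)=(1-h)h^{2H}$ and $M_N\sim b_k(H)N^{-2k-1-2H}$. So mean-square continuity of the $k$th derivative alone does not give the conjectured rate.

Finally let $Y(t)=t^k\log t$. Here $D(h)=O(h)$, but $\Delta_N\sim k!\log N$. For odd $k$, Theorem 1 gives $M_N\sim(k!\,a_k)^2N^{-2k-2}\log^2N$. Hence the last condition in Theorem 2(i) cannot be omitted.

## 2. The mean-square error

This section proves Theorem 1. All constants in it depend only on $k$. We begin with three sets of estimates.

*The Peano kernel.* Put $\gamma_\theta=-\kappa_\theta'$. Taylor's formula and $\kappa_\theta(0)=\kappa_\theta(1)=0$ give

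$$\mathcal E_\theta(y)=\int_0^1\gamma_\theta\,y^{(k)},\qquad \int_0^1\gamma_\theta=0,\qquad \int_0^1u\gamma_\theta(u)\,du=\alpha_\theta. \tag{2.1}$$

For $k\ge2$ the quadrature weights are unbounded as nodes coalesce. Nevertheless,

$$\|\gamma_\theta\|_\infty\le2/(k-1)!\quad\text{for all }\theta. \tag{2.2}$$

To see this, write the interpolation error at $u$ in Newton's form,

$$\prod_{i=0}^{k-1}(u-\theta_i)\,\big\{y[\theta_0,\dots,\theta_{k-1},u]-y[\theta_0,\dots,\theta_k]\big\}.$$

A divided difference of order $k$ whose nodes span an interval of length $\ell$ is the integral of $y^{(k)}/k!$ against a B-spline. This B-spline is a probability density on that interval and is bounded by $k/\ell$ [2, Chap. 5]. The two spans above are at least $u$, and the product has modulus at most $u$. The interpolation error is therefore at most $2\|y^{(k)}\|_1/(k-1)!$, and (2.2) follows by duality.

*The renewal measure.* For complex $\lambda\neq0$ put

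$$\psi(L)=\frac{\lambda^kL^{k-1}e^{-\lambda L}}{(k-1)!},\qquad \nu=\frac\lambda k,\qquad \Lambda(dx)=\delta_0(dx)+\sum_{j\ge1}\psi^{*j}(x)\,dx,$$

where $\delta_0$ is the unit mass at zero. We have $\sum_{j\ge1}x^{jk-1}/(jk-1)!=k^{-1}\sum_{\omega^k=1}\omega e^{\omega x}$. Hence, on $[0,\infty)$,

$$\Lambda(dx)=\nu\,dx+\mu(dx),\qquad \mu(dx)=\delta_0(dx)+\nu\sum_{\omega^k=1,\ \omega\ne1}\omega e^{(\omega-1)\lambda x}dx. \tag{2.3}$$

There are $0<\delta<\min(\frac12,\pi/k)$ and $\sigma>0$ such that, in the disc $|\lambda-1|<\delta$,

$$|\psi(L)|\le Ce^{-\sigma L},\qquad |\mu|(dx)\le\delta_0(dx)+Ce^{-\sigma x}dx. \tag{2.4}$$

We take $\varepsilon=\sigma/4$ in (1.9).

For a block $J=[x,x+L]$, write $dJ=\psi(L)\,dx\,dL$ and $G_J(t)=L^k\gamma_\Theta((t-x)/L)1_J(t)$. A bar denotes expectation over $\Theta$. Define

$$\begin{aligned}g_\lambda(t-s)={}&\nu\int E[G_J(t)G_J(s)]\,dJ\\
&+\nu\int\{\bar G_J(t)\bar G_{J'}(s)+\bar G_J(s)\bar G_{J'}(t)\}\,dJ\,\mu(dy)\,\psi(L')\,dL'\\
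&-\nu^2\int_{J\cap J'\ne\emptyset}\bar G_J(t)\bar G_{J'}(s)\,dJ\,dJ'.\end{aligned} \tag{2.5}$$

In the second line, $J'$ has length $L'$ and begins at distance $y$ to the right of $J$.

Take $\lambda=1$. The blocks of the stationary model have intensity $\nu\,dJ$, and pairs of blocks with $J$ to the left of $J'$ have intensity $\nu\,dJ\,\Lambda(dy)\psi(L')\,dL'$. Subtracting the product of the means and using (2.3), we see that (2.5) is the covariance of $\sum_JG_J=-K'$. This process has mean zero, so $g_1=g$. In the same way, (2.5) with $L^{k+1}\kappa_\Theta$ in place of $L^k\gamma_\Theta$ gives the covariance $r(t-s)$ of $K$.

A configuration contributes to (2.5) only if its lengths and gap add up to at least $|t-s|$. By (2.2) and (2.4), $g_\lambda(u)$ is analytic in the disc and

$$|g_\lambda(u)|+|r(u)|\le Ce^{-\sigma|u|/2}. \tag{2.6}$$

*The oscillation.* Rescale to $[0,N]$ by putting $\zeta(t)=Z(t/N)$, and write $\Omega,\beta$ for $\Omega_N,\beta_N$. Let $\zeta_i$ be the mean of $\zeta$ on the cell $[i-1,i]$, so that $\Delta_N=\zeta_N-\zeta_1$. For an interval $A$, let $o(A)$ be the sum of the $o_i$ for which $[i-1,i+1]$ meets $A$.

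By Jensen's inequality, $o_i$ bounds $\|\zeta_{i+1}-\zeta_i\|$. It also bounds the $L^2$ deviation of $\zeta$ from its mean on each of the two cells adjoining $i$. Summing over cells gives, for any cell $[i-1,i]$ that meets $A$,

$$\|\zeta-\zeta_i\|_{L^2(A\cap[0,N])}\le C(1+|A|)^{1/2}o(A). \tag{2.7}$$

For $J\subset[0,N]$ let $e_J=\int G_J\zeta$. By (2.1), (2.2), and (2.7),

$$\|e_J\|\le C(1+L)^{k+1}o(J),\qquad \iint_{(A\cap[0,N])^2}\|\zeta(t)-\zeta(s)\|^2\,dt\,ds\le C(1+|A|)^2o(A)^2. \tag{2.8}$$

The definition of $\beta$ gives

$$o(A)\le Ce^{\varepsilon|A|}\beta\quad\text{if $A$ contains $0$ or $N$.} \tag{2.9}$$

We call an integral over block configurations an *end term* if it has the following form. Its blocks lie within distance $\ell$ of the same endpoint, where $\ell$ is a sum of lengths and gaps that each carry one of the weights (2.4). Any remaining variable is integrated against a measure of total variation $O(1+\ell)$. Since $2\varepsilon<\sigma$, (2.8) and (2.9) show that an end term is $O(\beta)$ if it is linear in the errors $e_J$, and $O(\beta^2)$ if it is quadratic.

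*Proof of Theorem 1.* We sum over the number of blocks and then recover the term we want by Cauchy's formula. This is the method of analytic de-Poissonization; see [5].

Divide $[0,N]$ into $l$ blocks by $kl-1$ uniform points. The block lengths are $N$ times a Dirichlet$(k,\dots,k)$ vector. The relative positions of the nodes within the blocks are independent copies of $\Theta$, independent of the lengths. Let $Q_l=E\|\sum_Je_J\|^2$ for this partition. By (2.1) and the independence of $Y$ and the sample,

$$Q_m=N^{2k+2}M_N.$$

Consider the entire function

$$\Phi(\lambda)=\sum_{l\ge1}\psi^{*l}(N)\,Q_l=e^{-\lambda N}\sum_{l\ge1}\frac{\lambda^{kl}N^{kl-1}}{(kl-1)!}\,Q_l. \tag{2.10}$$

Its $l$th term is the integral, over $L_1+\dots+L_l=N$, of the conditional mean-square error times $\prod_j\psi(L_j)$. Expand the square, and sum over the numbers of blocks before, between, and after the one or two selected blocks. All sums converge absolutely, and we get $\Phi=\Phi_1+\Phi_2$, where

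$$\Phi_1=\int E\|e_J\|^2\,\psi(L)\,\Lambda(dx)\Lambda(dz),\qquad L=N-x-z>0,$$

$$\Phi_2=2\int\langle\bar e_J,\bar e_{J'}\rangle\,\psi(L)\psi(L')\,\Lambda(dx)\Lambda(dy)\Lambda(dz)\,dL,\qquad L'=N-x-L-y-z>0.$$

Here $x$, $y$, and $z$ are the gaps before, between, and after the selected blocks.

Write $\Phi/\nu=A_1+A_2+A_3$, where $A_1=\Phi_1/\nu$, and where $A_2$ and $A_3$ are the parts of $\Phi_2/\nu$ that arise from $\mu(dy)$ and $\nu\,dy$, respectively. We estimate these uniformly for $|\lambda-1|<\delta$. A star on an integral restricts the blocks to $[0,N]$. The inner product is extended bilinearly to the complexification of $\mathcal H$.

*The diagonal term $A_1$.* Expand $\Lambda(dx)\Lambda(dz)$ by (2.3). Every term that contains $\mu(dx)$ or $\mu(dz)$ is an end term. Thus

$$A_1=\nu\int^*E\|e_J\|^2\,dJ+O(\beta^2). \tag{2.11}$$

*The neighbor term $A_2$.* The gap $y$ carries the weight $\mu$, so the terms that contain $\mu(dx)$ or $\mu(dz)$ are again end terms. In the remaining term, change the variable $z$ to $L'$. This gives

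$$A_2=2\nu\int^*\langle\bar e_J,\bar e_{J'}\rangle\,dJ\,\mu(dy)\,\psi(L')\,dL'+O(\beta^2). \tag{2.12}$$

*The product term $A_3$.* Put $d_0J=\psi(L)\mu(dx)\,dL$ and $d_1J=\psi(L)\mu(dz)\,dL$, where $z=N-x-L$. Write $J<J'$ if $J$ lies to the left of $J'$. Changing the variable $y$ to $L'$ gives

$$A_3=2\int^*_{J<J'}\langle\bar e_J,\bar e_{J'}\rangle\,(\nu\,dJ+d_0J)(\nu\,dJ'+d_1J').$$

Let $T=\nu\int^*\bar e_J\,dJ$ and $T_i=\int^*\bar e_J\,d_iJ$. Both $T_0$ and $T_1$ are end terms, and hence $O(\beta)$. We treat the four products in turn.

By symmetry, the product $dJ\,dJ'$ contributes $\langle T,T\rangle$ minus the integral over overlapping pairs. The product $d_0J\,d_1J'$ contributes $O(\beta^2)$, since it is bounded by a product of two linear end terms. For $d_0J\,dJ'$, failure of $J<J'$ forces $J'\subset[0,x+L+L']$, so dropping the restriction $J<J'$ adds only an end term. The product $dJ\,d_1J'$ is the mirror image. Hence

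$$A_3=\langle T,T\rangle+2\langle T,T_0+T_1\rangle-\nu^2\int^*_{J\cap J'\ne\emptyset}\langle\bar e_J,\bar e_{J'}\rangle\,dJ\,dJ'+O(\beta^2). \tag{2.13}$$

To evaluate $T$, write $e_J=L^{k+1}\int_0^1\gamma_\Theta(u)\zeta(x+Lu)\,du$ and use

$$\int_0^{N-L}\zeta(x+Lu)\,dx=\int_0^N\zeta-\int_0^{Lu}\zeta-\int_{N-L(1-u)}^N\zeta.$$

Replace $\zeta$ by $\zeta_1$ and by $\zeta_N$ in the last two integrals. By (2.7) and (2.9), the error is $O((1+L)e^{\varepsilon L}\beta)$. What remains is $Lu\Delta_N$ plus a term independent of $u$. Therefore, by (2.1),

$$\int_0^{N-L}\bar e_J\,dx=L^{k+2}(E\alpha_\Theta)\Delta_N+O\big((1+L)^{k+2}e^{\varepsilon L}\beta\big).$$

Integrate against $\nu\psi(L)\,dL$ over $(0,N)$. Since $\|\Delta_N\|\le\sum o_i\le e^{\varepsilon N/2}\beta$, extending the main term to $(0,\infty)$ costs $O(\beta)$. Also

$$a_k=\frac1kE(L^{k+2}\alpha_\Theta)=\frac{(2k+1)!}{k!}E\alpha_\Theta. \tag{2.14}$$

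It follows that

$$T=a_k\lambda^{-k-1}\Delta_N+O(\beta). \tag{2.15}$$

*The sum of the three terms.* If $G$ and $\tilde G$ are bounded functions on $[0,N]$ with integral zero, then

$$\Big\langle\int G\zeta,\int\tilde G\zeta\Big\rangle=-\frac12\iint G(t)\tilde G(s)\|\zeta(t)-\zeta(s)\|^2dt\,ds.$$

Apply this to the starred integrals in (2.11)–(2.13), which correspond to the three lines of (2.5). Then remove the stars, keeping $t,s\in[0,N]$.

The convex hull of each added configuration meets $[0,N]$ without lying inside it, so it contains $0$ or $N$. If the hull has length $\ell$, its position ranges over a set of measure at most $2\ell$. By (2.2), (2.8), and (2.9), the integral over $t$ and $s$ is at most $C(1+\ell)^{2k+2}e^{2\varepsilon\ell}\beta^2$. In view of (2.4), the added configurations contribute $O(\beta^2)$. Together with (2.15), this gives

$$\Phi(\lambda)/\nu=F(\lambda)+O\big(|a_k|\,\|\Delta_N\|\beta+\beta^2\big), \tag{2.16}$$

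where

$$F(\lambda)=a_k^2\lambda^{-2k-2}\|\Delta_N\|^2-\frac12\iint_{[0,N]^2}g_\lambda(t-s)\|\zeta(t)-\zeta(s)\|^2dt\,ds.$$

Note that $F(1)=a_k^2\|\Delta_N\|^2+W_N$.

For an integer $\ell\ge1$, cover the strip $|t-s|\le\ell$ by the squares $[j\ell,(j+2)\ell]^2$. By (2.8) and the Cauchy–Schwarz inequality, the integral of $\|\zeta(t)-\zeta(s)\|^2$ over the strip is at most $C\ell^3\Omega$. By (2.6), $F$ is therefore analytic in the disc and satisfies

$$|F(\lambda)|\le C\Sigma,\qquad \Sigma=a_k^2\|\Delta_N\|^2+\Omega. \tag{2.17}$$

*The return to a fixed sample size.* By (2.10), $e^{\lambda N}\lambda^{-N}\Phi(\lambda)$ is a function of $\lambda^k$. With $\lambda=e^{i\phi}$, Cauchy's formula gives

$$Q_m=\int_{-\pi/k}^{\pi/k}\frac{\Phi(\lambda)}{\nu}\,w(\phi)\,d\phi,\qquad w(\phi)=\frac{(N-1)!}{2\pi N^{N-1}}\,e^{\lambda N}\lambda^{1-N}. \tag{2.18}$$

Expansion of the exponential and Stirling's formula show that

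$$\int_{-\pi}^\pi w\,d\phi=1,\qquad \int_{-\pi}^\pi(\lambda-1)w\,d\phi=-\frac1N,\qquad |w|\le C\sqrt N e^{-N(1-\cos\phi)}.$$

Consequently $\int|w|\le C$ and $\int\phi^2|w|\le C/N$, and the integral of $|w|$ over $|\phi|>\delta/2$ is exponentially small.

On $|\phi|\le\delta/2$, (2.17) gives $F(\lambda)=F(1)+F'(1)(\lambda-1)+O(\Sigma\phi^2)$, with $F'(1)=O(\Sigma)$. By (2.16), this arc contributes to (2.18) the amount

$$F(1)+O\big(\Sigma/N+|a_k|\,\|\Delta_N\|\beta+\beta^2\big).$$

On $\delta/2<|\phi|\le\pi/k$, every $k$th root of unity satisfies $\operatorname{Re}(\omega\lambda)\le\cos\phi$. Hence

$$|e^{\lambda x}\Lambda(dx)|\le\delta_0(dx)+e^{x\cos\phi}dx,\qquad |e^{\lambda L}\psi(L)|\le L^{k-1}.$$

In $\Phi_1$ and $\Phi_2$ the gaps and lengths add up to $N$, and $o(J)^2\le N\Omega$. Thus

$$|e^{\lambda N}\Phi(\lambda)|\le CN^Ce^{N\cos(\delta/2)}\Omega.$$

These arcs therefore contribute $O(\Omega/N)$ to (2.18), and the theorem follows. □

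## 3. The rate of convergence

We now prove Theorems 2 and 3 and the corollaries, and then evaluate the constants. The converse statements rest on a lower bound that needs no differentiability. Let $S_hY(t)=Y(t+h)$.

**LEMMA.** *There is a constant $C$, depending only on $k$, such that for every mean-square continuous $Y$, every $N\ge3$, and $0<h\le1/((k+1)N)$,*

$$\int_0^{1-(k+1)h}\|(S_h-1)^{k+1}Y(t)\|^2dt\le CNM_N. \tag{3.1}$$

*Proof.* We may assume $M_N<\infty$. For an interval $A$, let $d(A)$ be the distance in $L^2(A;\mathcal H)$ from $Y$ to the polynomials of degree at most $k$. For an $\mathcal H$-valued function $\xi$ of the sample, put $\operatorname{Var}\xi=\inf_{y\in\mathcal H}E\|\xi-y\|^2$. If a sum of independent terms is square integrable, then so is each term, and the variances add.

We first find a random family $\mathcal A$ of intervals such that every spacing $[t_i,t_{i+1}]$ lies in a member of $\mathcal A$ and

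$$M_N\ge c\,E\sum_{A\in\mathcal A}|A|\,d(A)^2, \tag{3.2}$$

with $c>0$ depending only on $k$.

Suppose $k\ge2$, and condition on the block endpoints. The block errors are then independent. In a block $J$ of length $L$, the unordered interior nodes are independent and uniform. Condition further on all but one of them, and call the free node $x$. Let $P$ be the interpolant of degree at most $k-1$ at the $k$ fixed nodes, and let $\Pi$ be the monic polynomial of degree $k$ that vanishes there. The rule on $J$ equals

$$\int_JP+\frac{Y(x)-P(x)}{\Pi(x)}\int_J\Pi.$$

Since $|\Pi|\le L^k$ on $J$, its variance over $x$ is

$$\Big(\int_J\Pi\Big)^2\inf_{y\in\mathcal H}\frac1L\int_J\frac{\|Y-P-y\Pi\|^2}{\Pi^2}\ \ge\ \Big(\int_J\Pi\Big)^2L^{-2k-1}d(J)^2.$$

The mean of $(\int_J\Pi)^2$ over the other interior nodes is $cL^{2k+2}$. Here $c>0$, because the integral is nonzero when those nodes are near the left endpoint. This proves (3.2) with $\mathcal A$ the family of blocks.

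Suppose $k=1$, and condition on the nodes of even index. Each interior node $x=t_i$ of odd index is then uniform on $A=[a,b]=[t_{i-1},t_{i+1}]$, independently of the others. The rule on $A$ equals

$$\tfrac12\{(b-a)Y(x)+(x-a)Y(a)+(b-x)Y(b)\},$$

and its variance is at least $\frac14|A|d(A)^2$. Exchange the two parities and average the two bounds. This proves (3.2) with $\mathcal A=\{[t_{i-1},t_{i+1}]:1\le i<N\}$.

The intervals $B_i$ cover almost every point at most twice, so $d(A)^2\ge\frac12\sum_{B_i\subset A}d(B_i)^2$. With probability $(1-2/N)^{N-1}\ge\frac19$, the interval $B_i$ contains none of $U_1,\dots,U_n$. It then lies in a member of $\mathcal A$, whose length is at least $2/N$. Thus (3.2) gives

$$\sum_id(B_i)^2\le CNM_N.$$

Finally, if $(i-1)/N\le t\le i/N$ and $t+(k+1)h\le1$, then $[t,t+(k+1)h]\subset B_{\min(i,N-1)}$. The operator $(S_h-1)^{k+1}$ annihilates polynomials of degree at most $k$. Hence the left side of (3.1) is at most $C\sum_id(B_i)^2$. □

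From now on, constants may also depend on $Y$ and $H$.

*Proof of Theorem 3.* (i) Suppose first that $Z$ exists and $D(h)=O(h^{2H})$. We have $\Omega_N\le4N^2\int_0^{2/N}D(h)\,dh$ and $\beta_N^2\le C\Omega_N$. Together with (2.6), this shows that $\Omega_N$, $\beta_N^2$, and $W_N$ are $O(N^{1-2H})$. For large $N$, Theorem 1 therefore gives

$$\tfrac12a_k^2\|\Delta_N\|^2-CN^{1-2H}\le N^{2k+2}M_N\le2a_k^2\|\Delta_N\|^2+CN^{1-2H}. \tag{3.3}$$

This proves sufficiency.

Conversely, suppose that $M_N=O(N^{-2k-1-2H})$. Apply the lemma with the largest $N$ admissible for a given small $h$. This yields

$$\|(S_h-1)^{k+1}Y\|_{L^2(0,1-(k+1)h)}\le Ch^{k+H}. \tag{3.4}$$

We now use Marchaud's classical argument (cf. [2, Chap. 2]). Put $Z_h=h^{-k}(S_h-1)^kY$. Then

$$Z_{2h}-Z_h=(2h)^{-k}\{(S_h+1)^k-2^k\}(S_h-1)^kY.$$

The polynomial in braces is divisible by $S_h-1$, so (3.4) gives $\|Z_{2h}-Z_h\|_{L^2(0,1-2kh)}\le Ch^H$. Hence $Z_{2^{-j}h}$ converges in $L^2(0,1-kh)$ as $j\to\infty$. Its limit is the distributional derivative $Z=Y^{(k)}$, and $\|Z-Z_h\|_{L^2(0,1-kh)}\le Ch^H$. Using (3.4) again to bound $(S_h-1)Z_h$, we get

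$$\|(S_h-1)Z\|_{L^2(0,1-(k+1)h)}\le Ch^H.$$

The same argument for $Y(1-t)$ shows that $Z\in L^2(kh,1)$ and gives the last bound on $(kh,1-h)$. Thus $Y$ has a $k$th derivative and $D(h)=O(h^{2H})$. The condition on $\Delta_N$ now follows from (3.3).

(ii) The ratio $D(h)/h^{2H}$ is bounded on $(0,1]$. By (2.6) and dominated convergence,

$$N^{2H-1}W_N=-\int_0^Nu^{2H}g(u)\frac{D(u/N)}{(u/N)^{2H}}\,du\to b_k(H)q.$$

Choose $h_0>0$ such that $\eta(h)\le h^\rho$ for $h\le h_0$. If $j=\min(i,N-i)$ satisfies $j+1\le h_0N$, then $o_i\le4\eta((j+1)/N)$. The other indices contribute at most $Ce^{-\varepsilon h_0N}\Omega_N^{1/2}$ to $\beta_N$. Dominated convergence in the sum over $j$ gives

$$\beta_N=o(N^{-\rho}),\qquad \|\Delta_N-\Delta\|\le\eta(1/N)=o(N^{-\rho}). \tag{3.5}$$

Since $N^{-2\rho}\le N^{1-2H}$ and $\Omega_N/N=o(N^{1-2H})$, substitution in Theorem 1 gives (1.13).

(iii) Take $h=1/((k+1)N)$ along a subsequence on which $N^{2k+3}M_N\to0$. By the lemma, the $L^2$ norm of $h^{-k-1}(S_h-1)^{k+1}Y$ tends to zero. So the distributional derivative $Y^{(k+1)}$ vanishes. Since $Y$ is continuous, it is a polynomial of degree at most $k$, and the rule integrates it exactly. □

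*Proof of Theorem 2.* Parts (i) and (ii) follow from Theorem 3 with $H=\frac12$. Only the necessity in (iii) remains.

We use the Wiener–Pitt theorem [7, Chap. II] in the following form. Let $\varphi\in L^1(\mathbb R)$ have a nowhere vanishing Fourier transform. Let $S$ be bounded and measurable, with $S(y')-S(y)\to0$ as $y\to\infty$ and $y'-y\to0$. If $(\varphi*S)(x)$ converges as $x\to\infty$, then so does $S(x)$.

Let $k=1$ and suppose that $N^4M_N$ converges. By (i), $V(h)=D(h)/h$ is bounded on $(0,1]$. Set $V(h)=0$ for $h>1$. The proof of (3.5), with $\rho=0$, gives $\beta_N\to0$ and $\Delta_N\to\Delta$. Since $\Omega_N$ is bounded, Theorem 1 shows that $W_N$ converges. Now

$$W_N=(\varphi*S)(\log N),\qquad \varphi(y)=-e^{2y}g(e^y),\qquad S(y)=V(e^{-y}).$$

The convolution is uniformly continuous, so it converges as $x\to\infty$ through all real values. By (3.7) below,

$$\int\varphi(y)e^{i\tau y}dy=\tfrac18(1+i\tau)(6+i\tau)\Gamma(2+i\tau)\ne0\qquad(\tau\in\mathbb R).$$

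To check the condition on $S$, extend $Z$ to $\mathbb R$ by its endpoint values and put $\tilde D(h)=\int_{\mathbb R}\|Z(t+h)-Z(t)\|^2dt$. Then $\tilde D(h)=D(h)+o(h)$. For small $h,h'$, the triangle inequality gives

$$|\tilde D(h)^{1/2}-\tilde D(h')^{1/2}|\le\tilde D(|h-h'|)^{1/2}\le C|h-h'|^{1/2}.$$

Thus $V(h')-V(h)\to0$ as $h\to0$ and $h'/h\to1$. The Wiener–Pitt theorem applies, and $V(h)$ converges as $h\downarrow0$. □

*Proof of Corollary 1.* By Leibniz's rule, $Z-fX^{(k)}$ is Lipschitz as an $\mathcal H$-valued function. Hence, uniformly in $t$,

$$Z(t+h)-Z(t)=f(t)\{X^{(k)}(t+h)-X^{(k)}(t)\}+O(h).$$

Dominated convergence gives $D(h)/h\to\int vf^2$, and Theorem 2(ii) applies. □

*Proof of Corollary 2.* Here $D(h)/h^2\to\int(f^{(k+1)})^2$, and the Cauchy–Schwarz inequality gives $\eta(h)=o(h^{1/2})$. Apply Theorem 3(ii) with $H=1$, together with (1.7a). □

*Proof of Corollary 3.* Put $p(t)=t^{k+1}/(k+1)!$, $Y_0=Y-p\Delta$, and $\xi_N=N^{k+1}(I-I_N)(p)$. Then

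$$N^{k+1}(I-\tilde I_N)(Y)=N^{k+1}(I-I_N)(Y_0)+(\xi_N-a_k)\Delta-a_k(\hat\Delta-\Delta).$$

Since $H<1$, the process $Y_0$ satisfies the assumptions of Theorem 3(ii) with the same $q$ and with endpoint difference zero. The first term therefore has mean square $(b_k(H)q+o(1))N^{1-2H}$.

The length $|J_1|$ has the beta$(k,N-k)$ law, so

$$E\xi_N=N^{k+1}m\,E\alpha_\Theta\,E|J_1|^{k+2}=a_k+O(1/N).$$

For the integrand $p$ we have $o_i=O(1/N)$ and $\Delta_N=1-1/N$, so Theorem 1 gives $E\xi_N^2=a_k^2+O(1/N)$. The second term thus has mean square $O(1/N)$.

The B-spline representation of divided differences gives $\|\hat\Delta-\Delta\|\le\eta(|J_1|)+\eta(|J_m|)$. The function $\eta$ is bounded and is $o(h^\rho)$ at zero. Also $E|J_1|^{2\rho}\le(k/N)^{2\rho}$, and $|J_1|$ exceeds any fixed positive number with exponentially small probability. The same holds for $|J_m|$, so the third term has mean square $o(N^{-2\rho})$. The last two mean squares are both $o(N^{1-2H})$, which proves the corollary. □

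*The asymptotic constants.* It remains to verify (1.7), (1.8), and the positivity of $b_k(H)$. The unordered interior nodes of $\Theta$ are independent with mean $\frac12$, so

$$E\alpha_\Theta=\frac1{(k+1)!}\int_0^1u(u-1)(u-\tfrac12)^{k-1}du.$$

The integral is zero for even $k$ and equals $-2^{-k}/(k(k+2))$ for odd $k$. With (2.14), this gives (1.7a).

The paths of $K$ are locally absolutely continuous. Hence, for $u\ge0$,

$$r(0)-r(u)=\tfrac12E[K(u)-K(0)]^2=\int_0^u(u-s)g(s)\,ds.$$

Letting $u\to\infty$ and using (2.6), we obtain $\int_0^\infty g=0$ and then $r(u)=-\int_u^\infty(s-u)g(s)\,ds$. Consequently,

$$b_k=r(0),\qquad b_k(1)=\int_{\mathbb R}r(u)\,du. \tag{3.6}$$

Since $EK(0)^2=k^{-1}EL^{2k+3}\,E\int\kappa_\Theta^2$, the first formula of (1.7b) follows.

For the second, put $\xi=L^{k+2}\alpha_\Theta$. Integrate over $s$ the version of (2.5) that gives $r$, with $\lambda=1$:

$$\int_{\mathbb R}r=\frac1kE\xi^2+\frac2k\,\mu([0,\infty))(E\xi)^2-\frac2{k^2}E\xi\,E(\xi L).$$

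By (2.3),

$$\mu([0,\infty))=1+\frac1k\sum_{\omega\ne1}\frac{\omega}{1-\omega}=\frac{k+1}{2k}=\frac{EL^2}{2k^2}.$$

Since $E\xi=ka_k$, the integral equals $k^{-1}E(\xi-a_kL)^2$, as claimed. It is positive, because $L$ has a density and is independent of $\alpha_\Theta$, and $\alpha_\Theta\ne0$ when the interior nodes are near zero.

In particular, $g$ is not zero almost everywhere. It is an integrable covariance with integral zero, so its Fourier transform satisfies $\hat g\ge0$ and $\hat g(0)=0$. For $0<H<1$ we have $|u|^{2H}=C_H\int(1-\cos u\tau)|\tau|^{-1-2H}d\tau$ with $C_H>0$. Therefore

$$2b_k(H)=C_H\int\hat g(\tau)|\tau|^{-1-2H}d\tau>0.$$

For $k=1$ the nodes of the stationary model form a Poisson process, and $-2K(t)$ is the product of the distances from $t$ to its two neighboring nodes. For $u>0$, separate the cases in which $(0,u)$ contains no node, one node, or at least two nodes. This gives

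$$4EK(0)K(u)=e^{-u}(2+u)^2+e^{-u}\frac{u^3}6+\Big\{1-e^{-u}\Big(1+u+\frac{u^2}2+\frac{u^3}6\Big)\Big\}.$$

Thus $r(u)=\frac18(6+6u+u^2)e^{-u}$ and $g(u)=-r''(u)=\frac18(4-2u-u^2)e^{-u}$. Hence

$$-\int_0^\infty u^sg(u)\,du=\tfrac18s(s+5)\Gamma(s+1),\qquad \operatorname{Re}s>0, \tag{3.7}$$

and $s=2H$ gives $b_1(H)$.

For $k=2$, let $\vartheta$ be the interior node. The weight at $0$ is $\frac12-\frac1{6\vartheta}$, so $\kappa_\theta(u)=(\frac14-\frac1{12\vartheta})u^2-\frac16u^3$ on $[0,\vartheta]$. By symmetry,

$$E\int_0^1\kappa_\Theta^2=2\int_0^1\Big\{\frac{\vartheta^7}{252}-\frac{(3\vartheta-1)\vartheta^5}{216}+\frac{(3\vartheta-1)^2\vartheta^3}{720}\Big\}d\vartheta=\frac{43}{453600}.$$

Also $\alpha_\theta=(\vartheta-\frac12)/36$. Substitution in (1.7b) gives $b_2=86/45$ and $b_2(1)=35/3$.
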